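\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\title{CQKA: Circuit-Frugal Quantum Kernel Acquisition and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active Quantum Kernel Acquisition (AQKA) spreads $B$ shots over an $N\times N$ fidelity kernel so as to minimize the variance of a linearized loss $\sum_{i<j} g_{ij}K_{ij}$. It runs $\Theta(\min\{B,N^2\})$ distinct circuits, each with a large fixed cost. We ask how far this count can be lowered, counting shots and circuits in expectation. \textbf{First, a square-root law.} Any fixed allocation with variance $V$ can be replaced by an unbiased estimator with $P$ circuits, $B+P$ shots and variance at most $(1+\eps)V+6N\|g\|_1^2/(\eps P^2)$, for $0<\eps\le1$. No rank or spectral assumption is needed, and the method extends to adaptive allocations. If the shot noise is of constant order on average, $O(\sqrt{NB}/\eps)$ circuits therefore keep AQKA's oracle variance within a factor $1+2\eps$. For $g_{ij}=y_iy_j$ with binary labels, $N\le P\le cN^2$ and $B\ge P$, the minimax squared error over all adaptive procedures is $\Theta(\|g\|_1^2(1/B+N/P^2))$. For these weights the optimal count in AQKA's regime $B\asymp N^2$ is of order $N^{3/2}$. \textbf{Second, a closed form for every kernel ridge regression (KRR) or SVM sensitivity.} Given $g$, it determines the number of circuits needed for a prescribed worst-case error, up to polylogarithmic factors and an additive $N$. Finally we treat the exact KRR training loss, with $g$ unknown. If the ridge satisfies $\lambda\le N$ and $N^4/\lambda^2\le B\le N^3$, then $\Theta(\sqrt{NB})$ circuits are necessary and sufficient to reach the worst-case order of the oracle's error with $O(B)$ shots.
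\end{abstract}

\section{Introduction}

A quantum kernel machine \citep{havlicek} learns from the fidelities $K_{ij}=|\langle\phi_i|\phi_j\rangle|^2$ of $N$ encoded data points. Every pair $\{i,j\}$ has its own circuit, and one shot of that circuit returns a Bernoulli variable with mean $K_{ij}$.

AQKA \citep{aqka} divides $B$ shots among these circuits according to the gradient $g$ of the training loss. Its target is the Neyman allocation \citep{neyman}, which minimizes the variance of the linearized loss. Shots are only one of the costs, however. The authors of AQKA report that their wall time is dominated by the work of compiling, transpiling and queuing circuits. Their objective does not charge for this work, and their algorithm runs $\Theta(\min\{B,N^2\})$ distinct circuits.

The usual ways to run fewer circuits lose accuracy. Averaging over $P$ random pairs leaves an error of order $\|g\|_1/\sqrt P$ in the worst case, however many shots each pair receives. A Nystr\"om reconstruction from $P/N$ columns can have a bias of order $\|g\|_1N/P$ (Section~\ref{sec:examples}). At $B\asymp N^2$, both need order $N^2$ circuits to guarantee AQKA's accuracy. How many circuits does that accuracy require?

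\paragraph{Our contribution.} For flat sensitivities $g_{ij}=y_iy_j$ and budgets $N\le P\le cN^2$, $B\ge P$, we show that the minimax mean squared error over fidelity kernels has order
\begin{equation}
\|g\|_1^2\Bigl(\frac1B+\frac N{P^2}\Bigr).
\label{eq:law}
\end{equation}
The first term is the worst-case order of AQKA's oracle variance. The second is the cost of limiting circuits, and the two meet at $P=\sqrt{NB}$. Budgets are expected counts throughout. The results are as follows.
\begin{enumerate}
\item \textbf{A compression scheme for any allocator.} Circuit-frugal Quantum Kernel Acquisition (CQKA) sits between a possibly adaptive allocator and the device. It runs a random subset of the requested circuits and gives an unbiased answer to every request. The total variance grows by a factor $1+\eps$ and an explicit additive term (Theorem~\ref{thm:emulate}).
\item \textbf{A matching lower bound.} The second term of \eqref{eq:law} is unavoidable even for adaptive, biased procedures with unlimited shots, and even on $\frac12\log_2(P/N)+O(1)$ qubits (Theorem~\ref{thm:flat}).
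\item \textbf{A formula for every KRR and SVM sensitivity.} An explicit sum $\Lambda_g(\delta)$ gives the number of circuits needed to estimate the linearized loss with worst-case error $\delta$, up to polylogarithmic factors and an additive $N$ (Theorems~\ref{thm:profile} and~\ref{thm:ranktwo}).
\item \textbf{The same law without an oracle.} For the exact KRR training loss, $\Theta(\sqrt{NB})$ circuits are necessary and sufficient to reach the worst-case order of the oracle's error, when $\lambda\le N$ and $N^4/\lambda^2\le B\le N^3$ (Theorem~\ref{thm:krr}).
\end{enumerate}

\section{Background}

\paragraph{Shots and circuits.}
A fidelity kernel is positive semidefinite (PSD), with unit diagonal and entries in $[0,1]$. Since the diagonal is known, $p$ always denotes a pair $\{i,j\}$ with $i\ne j$. A \emph{procedure} repeatedly selects a pair and receives a fresh $\mathrm{Bernoulli}(K_p)$ outcome, and then outputs an estimate. It may be randomized and adaptive, and it stops almost surely. It has \emph{shot budget} $B$ and \emph{circuit budget} $P$ if, on every fidelity kernel, the expected number of shots is at most $B$ and the expected number of distinct pairs is at most $P$.

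\paragraph{The linearized loss.}
For a symmetric sensitivity matrix $g$, write
\[
F_g(K)=\sum_p g_pK_p,\qquad G=\|g\|_1=\sum_p|g_p|,\qquad \sigma_p^2=K_p(1-K_p),\qquad Z=\sum_p|g_p|\sigma_p .
\]
Always $Z\le G/2$. A \emph{plan} is a real vector $s\ge0$ with $\sum_ps_p=B$. Its variance is
\[
V(s)=\sum_p g_p^2\sigma_p^2/s_p\qquad(0/0=0).
\]
This is the objective of \citet{aqka}. The oracle plan $s_p\propto|g_p|\sigma_p$ attains the minimum $Z^2/B$. The plan $s_p\propto|g_p|$ does not need $\sigma$ and has $V(s)\le G^2/(4B)$.

\paragraph{KRR and SVM sensitivities.}
Let $y\in\{\pm1\}^N$, $\alpha=(K+\lambda I)^{-1}y$ and $\beta=(K+\lambda I)^{-1}\alpha$. The KRR training loss $\mathcal L=\lambda^2\|\alpha\|^2$ has sensitivity $g_{ij}=-2\lambda^2(\beta_i\alpha_j+\beta_j\alpha_i)$. The SVM dual value has sensitivity $g_{ij}=-y_iy_j\eta_i\eta_j$, where $\eta$ is the dual solution \citep{aqka}. Both have the form
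\begin{equation}
g_{ij}=a_ib_j+a_jb_i\quad(i\ne j),\qquad a,b\in\mathbb R^N.
\label{eq:ranktwo}
\end{equation}

\paragraph{Forecasting kernel entries.}
Let $\mathcal E_n$ be the set of real PSD $n\times n$ matrices with unit diagonal. We use the log-determinant forecaster of \citet{christiano}. The following lemma is a form of his regret bound. Appendix~A proves it with the constants we need.

\begin{lemma}[Log-determinant regret]\label{lem:regret}
Let $\gamma>0$, let $p_1,\dots,p_T$ be pairs in $[n]$, and let $z_1,\dots,z_T$ be real. Define
\begin{equation}
X_t=\arg\min_{X\in\mathcal E_n}\Bigl\{\gamma\sum_{u<t}z_uX_{p_u}-\ln\det(I+X)\Bigr\},\qquad f_t=(X_t)_{p_t}.
\label{eq:ftrl}
\end{equation}
Then every $K\in\mathcal E_n$ satisfies $\sum_tz_t(f_t-K_{p_t})\le n\ln2/\gamma+2\gamma\sum_tz_t^2$.
\end{lemma}

\paragraph{Notation.}
The letters $c,C$ denote positive absolute constants that may change between occurrences. We put $L=\lceil\log_2N\rceil+1$ and $\|u\|_A^2=u^\top Au$.

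\section{Method: CQKA}

\subsection{Answering Requests from Few Circuits}

We model an allocator as a stream of $T$ \emph{requests} $(p_t,g_t,s_t)$, with $T$ fixed. A request asks for an estimate of $K_{p_t}$ that is worth $s_t\ge0$ shots and will be used with weight $g_t\ne0$. It may depend on earlier replies and on the allocator's own randomness. This covers fixed plans, the rounds of AQKA, and stochastic gradient methods.

CQKA runs the requested circuit only with probability $\pi_t=\min\{1,|g_t|/\theta\}$, for a threshold $\theta$. When it does, it takes about $s_t/\pi_t$ shots, so the expected number of shots barely changes. The reply is the forecast $f_t$ plus an importance-weighted correction (Algorithm~\ref{alg:cqka}). Skipping circuits adds variance only through the forecast errors, and Lemma~\ref{lem:regret} controls their sum over the whole stream.

\begin{theorem}[Compression of adaptive allocations]\label{thm:emulate}
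Let $\theta>0$ and $0<\eps\le1$, and suppose all requested pairs lie in a known set of $n$ points. On every fidelity kernel, the replies $\tilde Y_t$ of Algorithm~\ref{alg:cqka} have the following properties.
\begin{enumerate}
\item[(i)] Given the past and the current request, $\tilde Y_t$ has mean $K_{p_t}$.
\item[(ii)] $\displaystyle \E\sum_tg_t^2(\tilde Y_t-K_{p_t})^2\le(1+\eps)\,\E\sum_t\frac{g_t^2\sigma_{p_t}^2}{s_t}+\frac{6n\theta^2}{\eps}$.
\item[(iii)] In expectation, at most $\E\sum_t\pi_t$ circuits and $\E\sum_t(s_t+\pi_t)$ shots are used.
\end{enumerate}
\end{theorem}

\begin{corollary}[Square-root law]\label{cor:plan}
Let $g$ be arbitrary, let $s$ be a plan with total $B$, and let $P>0$ and $0<\eps\le1$. There is a nonadaptive procedure with circuit budget $P$ and shot budget $B+P$ whose estimate $\hat F$ of $F_g(K)$ is unbiased and satisfies
\begin{equation}
\Var\,\hat F\le(1+\eps)V(s)+\frac{6NG^2}{\eps P^2}.
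\label{eq:plan}
\end{equation}
For the oracle plan with $Z>0$, the choice $P=(G/Z)\sqrt{6NB}/\eps$ gives $\Var\,\hat F\le(1+2\eps)Z^2/B$.
\end{corollary}

The ratio $Z/G$ is the $|g|$-weighted mean of $\sigma_p$. If it is bounded below and $B/N\to\infty$, we can let $\eps\to0$ slowly. The oracle variance is then attained with its leading constant, using $(1+o(1))B$ shots and $o(B)$ circuits.

\subsection{Circuit Allocation in Closed Form}

If the large sensitivities involve only a few points, those points deserve their own forecaster, whose regret is smaller. The resulting count has a closed form. Delete the diagonal of $|g|$, sort each row in decreasing order, and then sort each column in decreasing order. Call the resulting $N\times(N-1)$ array $g^\downarrow$. Thus $g^\downarrow_{nD}$ is the largest $w$ such that $n$ rows of $g$ each have $D$ off-diagonal entries of modulus at least $w$. For $\delta>0$ define
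\begin{equation}
\Lambda_g(\delta)=\sum_{n=1}^{N}\sum_{D=1}^{N-1}q_{nD},\qquad q_{nD}=\min\Bigl\{1,\frac{\sqrt n\,g^\downarrow_{nD}}{\delta}\Bigr\}.
\label{eq:Lambda}
\end{equation}

\begin{theorem}[Sensitivity-adapted circuit count]\label{thm:profile}
Let $g$ be arbitrary, let $s$ be a plan with total $B$, and let $\delta>0$ and $0<\eps\le1$. There is a nonadaptive unbiased procedure for $F_g(K)$ with circuit budget $P=8L\Lambda_g(\delta)/\eps$, shot budget $B+P$, and variance at most $(1+\eps)V(s)+\eps\delta^2$.
\end{theorem}

Expected shots still follow AQKA's rule. The probability of running a circuit follows a different rule: it is roughly proportional to the sensitivity times the square root of a rank.

\subsection{Algorithm}

\begin{algorithm}[h]
\caption{CQKA}
\label{alg:cqka}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a set of $n$ points, threshold $\theta$, slack $\eps$. Set $\gamma\leftarrow\eps/(2+2\eps)$.
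\FOR{$t=1,\dots,T$}
\STATE Receive $(p_t,g_t,s_t)$. Set $\pi_t\leftarrow\min\{1,|g_t|/\theta\}$ and $b_t\leftarrow\lfloor s_t/\pi_t\rfloor+1$.
\STATE Compute the forecast $f_t$ from \eqref{eq:ftrl}.
\STATE With probability $\pi_t$, take $b_t$ shots of $p_t$, with mean $\bar Y_t$, and set $d_t\leftarrow\bar Y_t-f_t$. Otherwise set $d_t\leftarrow0$.
\STATE Reply $\tilde Y_t\leftarrow f_t+d_t/\pi_t$.
\STATE Set $z_t\leftarrow-d_t$ if $\pi_t<1$, and $z_t\leftarrow0$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Implementation notes.}
Neither $\pi_t$ nor $b_t$ depends on the forecast. Requests issued together can therefore be run as one job, with the forecasts computed afterwards in request order. CQKA adds no round trips to the device.

\paragraph{Complexity.}
The matrix $X_t$ changes only after a circuit is run. The classical work is thus at most one log-determinant program of order $n$ per executed request. We treat these programs as solved exactly. Unbiasedness holds for any forecast computed from the past.

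\section{Theoretical Discussion: Lower Bounds}

\paragraph{Can fewer circuits suffice?}
Hide the data points in about $P/N$ groups. Finding the group of a point takes about $P/N$ circuits, so for a suitable constant most points stay unplaced. With flat weights each unplaced point moves $F_g$ by about $G/P$. Together they leave an error of $G\sqrt N/P$. The next theorem makes this precise.

\begin{theorem}[Circuit lower bound]\label{thm:flat}
Suppose there are signs $\varsigma\in\{\pm1\}^N$ and $n$ rows $i$ with the following property: the numbers $\varsigma_jg_{ij}$, $j\ne i$, are all nonnegative or all nonpositive, and at least $D$ of them have modulus at least $w$. If $n\le P\le nD/192$, then every procedure with circuit budget $P$ and unlimited shots satisfies
\[
\E|\hat F-F_g(K)|\ge c\,wnD\,\frac{\sqrt n}{P}
\]
on some fidelity kernel $K$. One can take $K$ with all off-diagonal entries in $\{\frac14,\frac12\}$. Alternatively, one can take its states on $\frac12\log_2(P/n)+O(1)$ qubits.
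\end{theorem}

The first choice has $Z\asymp G$, so the bound holds in the regime where Corollary~\ref{cor:plan} uses $O(\sqrt{NB})$ circuits. For $n\asymp N$, the second uses the fewest possible qubits up to an additive constant. Indeed, a $q$-qubit kernel has rank at most $4^q$, and pivoted Cholesky recovers it from $4^qN$ exact entries.

\begin{corollary}[Minimax rate]\label{cor:minimax}
Let $g_{ij}=y_iy_j$ with $y\in\{\pm1\}^N$, let $N\le P\le N(N-1)/192$, and let $B\ge P$. Over procedures with budgets $B$ and $P$, and over fidelity kernels,
\[
\inf_{\hat F}\sup_K\E(\hat F-F_g(K))^2=\Theta\Bigl(G^2\Bigl(\frac1B+\frac N{P^2}\Bigr)\Bigr).
\]
\end{corollary}

This already describes an exact training objective. For balanced labels and SVM box constant $C_0\le1/N$, the vector $\eta=C_0\mathbf 1$ is feasible. Every partial derivative $1-C_0y_i(Ky)_i$ of the concave dual objective is nonnegative there, so $\eta$ is optimal for every kernel. The dual value is then a known constant minus $C_0^2F_g(K)$.

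\paragraph{Uneven sensitivities.}
For weights of the form \eqref{eq:ranktwo}, the points can be ordered and re-signed so that each row changes sign at most once. This is enough to match Theorem~\ref{thm:profile} for each $g$ separately.

\begin{theorem}[Lower bound for every KRR and SVM sensitivity]\label{thm:ranktwo}
Let $g$ have the form \eqref{eq:ranktwo}. If a procedure with circuit budget $P$ and unlimited shots has $\E|\hat F-F_g(K)|\le\delta$ on every fidelity kernel, then
\[
P+N\ge c\,L^{-9/2}\Lambda_g(\delta).
\]
\end{theorem}

Take $\eps=\frac12$ in Theorem~\ref{thm:profile} and any plan with $V(s)\le\delta^2/3$. This gives root mean squared error at most $\delta$ from $16L\Lambda_g(\delta)$ circuits. Compared with running a plan of variance $\delta^2$ directly, the nearly minimal circuit count costs only a factor of three in shots, plus one shot per circuit.

\paragraph{Removing the oracle.}
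So far $g$ was given. We now turn to the nonlinear KRR loss $\mathcal L$. Since $\|\alpha\|\le\sqrt N/\lambda$ and $\|\beta\|\le\sqrt N/\lambda^2$, we have $G\le2N^2/\lambda$. The oracle's standard deviation $Z/\sqrt B$ is therefore at most
\[
\kappa=\frac{N^2}{\lambda\sqrt B}.
\]
It has this order, for example, when $\lambda\ge1$, the labels are balanced and all off-diagonal entries equal $\frac12$.

\begin{theorem}[Exact KRR loss]\label{thm:krr}
Let $y\in\{\pm1\}^N$ and $0<\lambda\le N$.
\begin{enumerate}
\item[(a)] For each integer $B\ge N$, a procedure that knows only $y$ and $\lambda$, with shot budget $6B$ and circuit budget $3\sqrt{NB}$, achieves on every fidelity kernel
\[
\E\|\lambda(\hat\alpha-\alpha)\|^2\le C\kappa^2,\qquad \E|\hat{\mathcal L}-\mathcal L|\le C(\kappa+\kappa^2).
\]
\item[(b)] If $CN^2/\lambda\le P\le N(N-1)/192$, every procedure with circuit budget $P$ and unlimited shots has $\E|\hat{\mathcal L}-\mathcal L|\ge cN^{5/2}/(\lambda P)$ on some fidelity kernel.
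\end{enumerate}
Consequently, for $N^4/\lambda^2\le B\le N^3$ and large $N$, worst-case mean absolute error $O(\kappa)$ is attainable with $O(\sqrt{NB})$ circuits and requires $\Omega(\sqrt{NB})$.
\end{theorem}

Part (a) uses the adaptive form of Theorem~\ref{thm:emulate}, since it runs stochastic gradient descent on the replies.

\section{Worked Examples}
\label{sec:examples}

Table~\ref{tab:examples} evaluates \eqref{eq:Lambda} at $\delta=G/\sqrt B$, the worst-case order of the oracle's error. In the first three rows the nonzero sensitivities are within a constant factor of each other. The array $g^\downarrow$ is then supported on the whole rectangle, on $\{n\le m,\ D<m\}$, and on $\{n\le m\text{ or }D\le m\}$, respectively. In the last row $g^\downarrow_{nD}\asymp G(nD)^{-a}$, with constants depending on $a$.

\begin{table}[h]
\centering
\caption{Order of $\Lambda_g(G/\sqrt B)$ for four sensitivity profiles.}
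\label{tab:examples}
\begin{tabular}{ll}
\toprule
Sensitivity & Order\\
\midrule
Dense and flat & $\min\{N^2,\sqrt{NB}\}$\\
SVM with $m\ge2$ support vectors & $\min\{m^2,\sqrt{mB}\}$\\
KRR, on all pairs meeting $m\le N/2$ anchors & $\min\{mN,\sqrt{NB}\}$\\
SVM with $\eta_i\propto i^{-a}$, $a>1$, $N^{2a-1}\le B\le N^{4a-1}$ & $(NB)^{1/(2a)}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Dense versus sparse.}
When sensitivities and shot variances are flat, AQKA's allocation is uniform and gains nothing. At $B\asymp N^2$ the circuit count still falls by a factor of order $\sqrt N$. Sparse SVM duals lower it further. Sparse KRR coefficients with a flat $\beta$ lower it further only once $B$ exceeds $m^2N$, because every point remains involved.

\paragraph{Why the correction matters.}
Take $g\equiv1$ and $2k$ equal groups of identical states, with different groups orthogonal and $k\le N/4$. Any $k$ landmarks miss at least $k$ groups, and the Nystr\"om reconstruction vanishes on those groups. With $P\asymp kN$ circuits its bias has order at least $G/k\asymp GN/P$. This exceeds the circuit error $G\sqrt N/P$ in \eqref{eq:plan} by a factor $\sqrt N$.

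\section{Related Work}

\paragraph{Shot allocation.}
Our starting point is \citet{aqka}. Sensitivity-driven allocators have also been developed for SVMs \citep{miroszewski} and Gaussian processes \citep{aqkagp}. \citet{gentinetta} bound the total executions needed for training, and \citet{gilfuster} give optimal bounds for inference. Reusing circuits is a familiar theme in shadow estimation \citep{helsen}. We know of no earlier joint optimum in circuits and shots for kernel estimation.

\paragraph{Reading fewer entries.}
Nystr\"om methods \citep{coelho}, including the hybrid in \citet{aqka}, measure a few columns. \citet{do} analyze finite-shot pivoted Cholesky with $O(Nr)$ circuits. Their bound assumes stable pivots and contains the rank-$r$ residual, whereas \eqref{eq:plan} holds for every kernel and has no bias term. With exact entries, \citet{musco} and \citet{fernandez} determine the query complexity of the KRR coefficient vector up to a logarithm. Our bounds on the loss concern a scalar and allow for shot noise. \citet{backurs} and \citet{shah} estimate kernel sums to relative error by density estimation, which needs access to the coordinates of the points.

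\paragraph{Lower bounds.}
Hidden groups are a standard hard input for kernel queries \citep{cms,fernandez}. The fact that placing a point among $k$ groups costs $\Omega(k)$ queries is used in the same way by \citet{fernandez}. We add a posterior variance argument that converts unplaced points into error for one signed functional.

\paragraph{Classical roots.}
The reply of Algorithm~\ref{alg:cqka} is the difference estimator of survey sampling \citep{cassel}. Sequentially refitted versions appear in active inference \citep{zrnic}, and randomly skipped observations in label-efficient prediction \citep{cls}. Approximating first and sampling the residual also underlies control functionals \citep{oates} and Hutch++ \citep{meyer}. With no forecast one obtains an incomplete U-statistic \citep{blom}. The forecaster is due to \citet{christiano}, who removed a logarithm from the bound of \citet{hazan}. Our contribution on the algorithmic side is to show that this combination preserves the shot variance and reaches the optimal circuit count.

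\section{Discussion and Limitations}

\paragraph{Scope.}
The lower bounds are worst-case over kernels, and a kernel known to have a rapidly decaying spectrum may need fewer circuits. They concern procedures that see only the Bernoulli outcomes of pairwise tests. Theorems~\ref{thm:profile}--\ref{thm:ranktwo} treat $g$ as fixed weights that carry no information about $K$. Theorem~\ref{thm:krr} removes that idealization, but its matching range is nonempty only for $\lambda\ge\sqrt N$. It does not cover the small ridges in AQKA's experiments.

\paragraph{Practice.}
We ran no experiments and did not optimize constants. The savings are asymptotic, and the log-determinant programs are expensive. A cheaper forecaster with a comparable regret bound could replace them without changing the argument. The sharp dependence on $\eps$ and the logarithms in Theorem~\ref{thm:ranktwo} remain open.

\section{Conclusion}

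Positive semidefiniteness alone allows a shot allocation to be served from few circuits. When the shot noise is of constant order, about $\sqrt{NB}$ circuits retain AQKA's oracle variance, and for flat label weights in the range of Corollary~\ref{cor:minimax} no procedure does better in order. For other KRR and SVM sensitivities, $\Lambda_g$ gives the worst-case limit up to logarithms and an additive $N$.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:regret} (Log-determinant regret)}

Let $R(X)=-\ln\det(I+X)$. On $\mathcal E_n$ we have $-n\ln2\le R\le0$, by Hadamard's inequality and $I+X\succeq I$. Put $W=I+X$. The second derivative of $R$ along a symmetric $H$ is $\|W^{-1/2}HW^{-1/2}\|_F^2$. Also
\[
H_{ij}=\bigl\langle W^{-1/2}HW^{-1/2},\,W^{1/2}e_ie_j^\top W^{1/2}\bigr\rangle,
\]
and the second factor has Frobenius norm $\sqrt{W_{ii}W_{jj}}=2$. So the second derivative is at least $H_p^2/4$ for every pair $p$.

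Let $\Phi_t$ be the objective in \eqref{eq:ftrl}, and put $h=(X_{t+1}-X_t)_{p_t}$. Optimality of $X_t$ and Taylor's theorem give $\Phi_t(X_{t+1})\ge\Phi_t(X_t)+h^2/8$. Hence
\[
\Phi_{t+1}(X_{t+1})\ge\Phi_t(X_t)+\gamma z_t(f_t+h)+h^2/8\ge\Phi_t(X_t)+\gamma z_tf_t-2\gamma^2z_t^2 .
\]
Sum over $t$, and use $\Phi_1(X_1)\ge-n\ln2$ and $\Phi_{T+1}(X_{T+1})\le\Phi_{T+1}(K)\le\gamma\sum_tz_tK_{p_t}$. \qed

\subsection{Proof of Theorem~\ref{thm:emulate} and Corollary~\ref{cor:plan} (Compression)}

Write $\E_t$ for expectation given the past and request $t$. We have $\E_td_t=\pi_t(K_{p_t}-f_t)$, which gives (i). Part (iii) follows from $\pi_tb_t\le s_t+\pi_t$.

If $\pi_t=1$, the reply is $\bar Y_t$, whose variance is at most $\sigma_{p_t}^2/s_t$. Call the other requests \emph{light}. For a light request $|g_t|=\theta\pi_t$ and $z_t=-d_t$. Since the mean minimizes the expected squared deviation,
\begin{equation}
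g_t^2\,\E_t(\tilde Y_t-K_{p_t})^2\le g_t^2\,\E_t(\tilde Y_t-f_t)^2=\theta^2\,\E_tz_t^2 .
\label{eq:light}
\end{equation}
Moreover,
\[
\E_tz_t^2=\pi_t(f_t-K_{p_t})^2+\pi_t\sigma_{p_t}^2/b_t,\qquad \E_t\bigl[z_t(f_t-K_{p_t})\bigr]=\pi_t(f_t-K_{p_t})^2 .
\]
Put $Q=\E\sum_tz_t^2$, which is finite because $|z_t|\le2$, and $S=\E\sum_{t\text{ light}}\pi_t\sigma_{p_t}^2/b_t$. Lemma~\ref{lem:regret} holds on every sample path. Taking expectations gives $Q-S\le n\ln2/\gamma+2\gamma Q$. As $1-2\gamma=1/(1+\eps)$,
\[
Q\le(1+\eps)S+\frac{2(1+\eps)^2n\ln2}{\eps}\le(1+\eps)S+\frac{6n}{\eps}.
\]
Finally, $b_t\ge s_t/\pi_t$ gives $\theta^2S\le\E\sum_{t\text{ light}}g_t^2\sigma_{p_t}^2/s_t$. Together with \eqref{eq:light}, this proves (ii).

For the corollary, issue one request $(p,g_p,s_p)$ for each pair with $g_p\ne0$, take $\theta=G/P$, and output $\hat F=\sum_pg_p\tilde Y_p$. Then $\sum_p\pi_p\le P$. By (i) the errors are martingale differences, so $\Var\,\hat F$ is the left side of (ii). \qed

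\subsection{Proof of Theorem~\ref{thm:profile} (Sensitivity-adapted circuit count)}

Let $r_{iD}$ be the $D$th largest off-diagonal modulus in row $i$. For each power of two $D\le N-1$, rank the points by decreasing $r_{iD}$, breaking ties arbitrarily. For $0\le u<L$, let $U_u$ be the set of points that are among the first $2^u$ in at least one ranking. These sets are nested, $|U_u|\le2^uL$, and $U_{L-1}=[N]$.

Assign each pair to the least $u$ for which both its ends lie in $U_u$. Serve the requests $(p,g_p,s_p)$ of class $u$ by an independent copy of Algorithm~\ref{alg:cqka} on $U_u$, with
\[
\theta_u=\frac{\eps\delta}{L\sqrt{6\cdot2^u}} .
\]
Output $\sum_pg_p\tilde Y_p$. Each class has additive term $6|U_u|\theta_u^2/\eps\le\eps\delta^2/L$, which proves the variance bound.

To count circuits, take a pair $p$ of class $u$ and an end $i\notin U_{u-1}$, where $U_{-1}=\emptyset$. Let $D$ be the power of two such that the position of $p$ in the sorted row $i$ lies in $[D,2D)$. Let $n$ be the rank of $i$ in ranking $D$. Then $2^u\le2n$ and $|g_p|\le r_{iD}=g^\downarrow_{nD}$, so $\pi_p\le(4L/\eps)q_{nD}$. At most $D$ pairs are charged to each $(n,D)$. Since $q_{nD}$ is nonincreasing in $D$,
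\[
Dq_{nD}\le2\sum_{D/2<D'\le D}q_{nD'} .
\]
These ranges are disjoint for distinct powers of two. Hence $\sum_p\pi_p\le8L\Lambda_g(\delta)/\eps$. \qed

\subsection{The Hidden-Group Lemma}

\paragraph{Kernel families.}
Give each point one of $2k$ types. We need fidelity kernels with
\begin{equation}
K_{ij}=\mu+\Delta\,\mathbf 1[i\text{ and }j\text{ have the same type}]\quad(i\ne j),\qquad\Delta\ge\tfrac14,
\label{eq:types}
\end{equation}
for every assignment of types. We use three such families.
\begin{enumerate}
\item[(F1)] Orthonormal states, one per type, give $\mu=0$ and $\Delta=1$.
\item[(F2)] The states $\psi_a=2^{-1/4}|0\rangle+(1-2^{-1/2})^{1/2}|a\rangle$, $a\ge1$, have pairwise fidelity $\frac12$. Give point $j$ of type $a$ the state $\psi_a\otimes\psi_j$. Then $\mu=\Delta=\frac14$.
\item[(F3)] Let $d-1$ be the least power of two that is at least $\sqrt{2k}$, and let $v=d^2-d+1\ge2k$. By \citet{singer}, there is a $d$-element set $\Sigma\subset\mathbb Z_v$ in which every nonzero residue occurs exactly once as a difference. The $v$ states $d^{-1/2}(e^{2\pi\mathrm i as/v})_{s\in\Sigma}$, $a\in\mathbb Z_v$, then have pairwise fidelity $\mu=(d-1)/d^2\le\frac14$ \citep{xia}. Use one per type. Here $\Delta=1-\mu$, and $\frac12\log_2k+O(1)$ qubits suffice.
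\end{enumerate}

\paragraph{The prior.}
Fix signs $\varsigma\in\{\pm1\}^N$ and a partition $\mathcal J$ of $[N]$. Make the following choices independently. Each part $J$ gets a uniform sign $\omega_J$. Each point $j$ gets a uniform \emph{color} $\ell_j\in[k]$ and is declared \emph{forced} with probability $\frac12$. If $j\in J$ is forced, set $x_j=\varsigma_j\omega_J$. Otherwise let $x_j$ be a fresh uniform sign. The type of $j$ is $(\ell_j,x_j)$. Given $\omega$ and $\ell$, the $x_j$ are independent, each with probabilities $\frac34,\frac14$ and variance $\frac34$.

\paragraph{A stronger oracle.}
When a procedure first uses $\{i,j\}$, tell it whether $\ell_i=\ell_j$. If so, also reveal $x_i$ and $x_j$, and call both points \emph{exposed}. This determines $K_{ij}$, so all shots can be simulated from an independent random seed. Let $H$ be the final set of exposed points. Let $\mathcal G$ be the $\sigma$-field generated by the seed, the answers, $\omega$ and $\ell$. The output is $\mathcal G$-measurable.

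Given the seed, $\omega$ and $\ell$, the procedure is a decision tree that reads exactly the coordinates of $x$ in $H$. Therefore, \emph{given $\mathcal G$, the signs $x_j$ with $j\notin H$ are independent and keep their laws given $\omega$.}

\begin{lemma}[Hidden groups]\label{lem:hidden}
Let $I$ be a set of $n$ points. Suppose each $i\in I$ has a part $J_i\in\mathcal J$ such that the numbers $\varsigma_jg_{ij}$, $j\in J_i\setminus\{i\}$, are all nonnegative or all nonpositive, and at least $D$ of them have modulus at least $w$. Let $1\le k\le D$, and draw $K$ from the prior in any family satisfying \eqref{eq:types}. If the procedure has circuit budget $P\le nk/192$, then every $\mathcal G$-measurable $\hat F$ satisfies
\[
\E|\hat F-F_g(K)|\ge c\sqrt n\,wD/k .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Few points are exposed.}
Fix $i$, and condition on the seed, $\omega$, $x$ and all colors except $\ell_i$. Then $\ell_i$ is still uniform. Consider the run in which every pair containing $i$ is answered ``different colors'', stopped if the partners of $i$ have covered all $k$ colors. List the distinct colors of these partners in order of first appearance, and let $d$ be their number.

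The point $i$ is exposed exactly when $\ell_i$ is on the list, which has probability $d/k$. If $\ell_i$ is the $t$th listed color, the true run uses at least $t$ pairs containing $i$. If $\ell_i$ is not listed, it uses at least $d$. The expected number of such pairs is thus at least $d/2$. Remove the conditioning and sum over $i$. Each pair has two ends, so
\begin{equation}
\E|H|\le4P/k\le n/48 .
\label{eq:exposed}
\end{equation}

\textbf{Step 2: Unexposed points carry variance.}
Put $h_{ij}=\frac\Delta2g_{ij}\mathbf 1[\ell_i=\ell_j]$ and $\partial_i=\sum_{j\ne i}h_{ij}x_j$. By \eqref{eq:types}, $F_g(K)$ equals $\sum_{i<j}h_{ij}x_ix_j$ plus a function of $\ell$. Condition on $\mathcal G$ and expand in the centered unexposed signs. The linear coefficients are $\bar\partial_i=\E[\partial_i\mid\mathcal G]$. With all sums over unexposed points, orthogonality gives
\[
\Var(F_g\mid\mathcal G)=\frac34\sum_i\bar\partial_i^2+\frac9{16}\sum_{i<j}h_{ij}^2,\qquad
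\sum_i\E[\partial_i^2\mid\mathcal G]=\sum_i\bar\partial_i^2+\frac32\sum_{i<j}h_{ij}^2 .
\]
It follows that
\begin{equation}
\Var(F_g\mid\mathcal G)\ge\frac38\,\E\Bigl[\sum_{i\notin H}\partial_i^2\Bigm|\mathcal G\Bigr].
\label{eq:influence}
\end{equation}
The variables $\partial_i$ do not depend on the procedure.

\textbf{Step 3: Many points have large influence.}
Fix $i\in I$ and $D$ indices $j\in J_i\setminus\{i\}$ with $|g_{ij}|\ge w$. Let $\nu$ count those that are forced and have color $\ell_i$. It is binomial with mean $D/(2k)\ge\frac12$. By the Paley--Zygmund inequality, $\nu\ge D/(4k)$ with probability at least $\frac1{12}$.

Write $\partial_i=\omega_{J_i}A_1+A_2$, where $A_1$ is the sum of $h_{ij}\varsigma_j$ over the forced $j\in J_i\setminus\{i\}$. These terms share a sign, so $|A_1|\ge w\nu/8$. The triple $(\nu,A_1,A_2)$ is independent of $\omega_{J_i}$, and at least one value of $\omega_{J_i}$ gives $|\partial_i|\ge|A_1|$. With $\tau=wD/(32k)$ we obtain $\Pr[|\partial_i|\ge\tau]\ge\frac1{24}$.

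\textbf{Step 4: Conclusion.}
Let $M$ count the points $i\in I\setminus H$ with $|\partial_i|\ge\tau$. Step~3 and \eqref{eq:exposed} give $\E M\ge n/48$. By \eqref{eq:influence} and $M\le n$,
\[
\Var(F_g\mid\mathcal G)\ge\tfrac38\tau^2\,\E[M\mid\mathcal G]\ge\tfrac38\tau^2\,\E[M\mid\mathcal G]^2/n .
\]
We use a standard consequence of hypercontractivity \citep[Chapter~10]{odonnell}. If $Q$ is a polynomial of degree at most two in independent signs, each taking both values with probability at least $\frac14$, then $\E|Q|\ge c(\E Q^2)^{1/2}$. Given $\mathcal G$, the error $F_g-\hat F$ is such a polynomial. Hence
\[
\E|\hat F-F_g|\ge c\,\E\sqrt{\Var(F_g\mid\mathcal G)}\ge c\,\tau\,\E M/\sqrt n\ge c\sqrt n\,wD/k .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flat} and Corollary~\ref{cor:minimax} (Minimax rate)}

Apply Lemma~\ref{lem:hidden} with the one-part partition, family (F2) or (F3), and $k=\lceil192P/n\rceil$. The assumptions give $k\le D$ and $k\le193P/n$. Some kernel in the support of the prior has at least the average error. This proves the theorem.

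For the upper bound in the corollary, use Corollary~\ref{cor:plan} with $\eps=1$, the uniform plan of total $B/2$, and $P/2$ circuits. For the lower bound, Theorem~\ref{thm:flat} with $\varsigma=y$, $n=N$, $D=N-1$ and $w=1$ gives mean squared error at least $cG^2N/P^2$.

It remains to obtain the term $G^2/B$. Give the larger label class constant pairwise fidelity $\frac12$ or $\frac12+h$, where $h=1/(4\sqrt B)$. Such states are built like the $\psi_a$ in (F2). Make every other state orthogonal to all the rest. The two values of $F_g$ differ by at least $Gh/5$. Each shot contributes at most $-\frac12\ln(1-4h^2)\le4h^2$ to the Kullback--Leibler divergence. By the chain rule, the divergence between the transcripts is at most $4h^2B=\frac14$. Le Cam's two-point bound gives mean squared error at least $cG^2/B$. \qed

\subsection{Proof of Theorem~\ref{thm:ranktwo} (Every KRR and SVM sensitivity)}

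\textbf{Step 1: One scale.}
Since $\sum_{n,D}1/(nD)\le L^2$, some $(n,D)$ has $nDq_{nD}\ge\Lambda_g(\delta)/L^2$. Put $w=g^\downarrow_{nD}$, which we may assume positive. There are $n$ rows that each have $D$ off-diagonal entries of modulus at least $w$. Call these entries heavy.

\textbf{Step 2: Intervals of constant sign.}
Choose $\varsigma_j$ so that $v_j=\varsigma_j(b_j,a_j)\in\mathbb R^2$ has polar angle in $[0,\pi)$. Order the points by this angle, placing zero vectors anywhere. For $j\ne i$ we have $\varsigma_jg_{ij}=\langle(a_i,b_i),v_j\rangle$. So for each $i$ the order splits into a prefix and a suffix, on each of which these numbers are all nonnegative or all nonpositive.

The prefix and the suffix are each a union of at most $L$ dyadic intervals, truncated at $N$. Each of our $n$ rows therefore has a dyadic interval of constant sign containing at least $D'=\lceil D/(2L)\rceil$ heavy entries. There are $L$ dyadic scales, so some $n'\ge n/L$ of these rows use the same scale. Let $\mathcal J$ be the partition into intervals of that scale.

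\textbf{Step 3: The lemma.}
Let $k=\lfloor192P/n'\rfloor+1$. Either $k>D'$, or Lemma~\ref{lem:hidden} applies with $(n',D',w)$ and gives $\delta\ge c\sqrt{n'}\,wD'/k$. In both cases $k\ge cD'\min\{1,\sqrt{n'}\,w/\delta\}$. Thus
\[
192P+N\ge n'k\ge cL^{-5/2}\,nDq_{nD}\ge cL^{-9/2}\Lambda_g(\delta).
\]
\qed

\subsection{Proof of Theorem~\ref{thm:krr} (Exact KRR loss)}

Put $A=I+K/\lambda\succeq I$, $r=A^{-1}y=\lambda\alpha$ and $r'=A^{-1}r$. Then $\mathcal L=\|r\|^2$.

\textbf{Step 1: A linear solver.}
Let $b$ be known, with $\|b\|\le\sqrt N$. The function $\Phi(u)=\frac12u^\top Au-b^\top u$ is $1$-strongly convex. Its minimizer $u^*=A^{-1}b$ lies in the ball of radius $\sqrt N$. Run $B$ steps of projected stochastic gradient descent on this ball, with step sizes $2/(t+1)$.

At the iterate $u=u^{(t)}$, draw $j$ with probability $|u_j|/\|u\|_1$, and draw $i\ne j$ uniformly. If $u=0$, use any pair. Send the request $(\{i,j\},1,1)$ to Algorithm~\ref{alg:cqka}, run with $\theta=\sqrt{B/N}$ and $\eps=1$. Use the gradient estimate
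\[
\zeta_t=(1+1/\lambda)u-b+\lambda^{-1}(N-1)\|u\|_1\,\mathrm{sign}(u_j)\,\tilde Y_t\,e_i .
\]
By Theorem~\ref{thm:emulate}, its conditional mean is $Au-b$, and the run uses at most $\sqrt{NB}$ circuits and $2B$ shots in expectation. The same theorem gives $\E\sum_t\tilde Y_t^2\le B+B/2+6B$. Since $\|u\|_1\le N$ and $\lambda\le N$, we get $\E\sum_t\|\zeta_t\|^2\le CBN^4/\lambda^2$.

We average as in \citet{lacoste}. Let $\rho_t=\E\|u^{(t)}-u^*\|^2$. Nonexpansiveness of the projection and strong convexity give
\[
t\,\E\bigl[\Phi(u^{(t)})-\Phi(u^*)\bigr]\le\E\|\zeta_t\|^2+\tfrac14t(t-1)\rho_t-\tfrac14t(t+1)\rho_{t+1}.
\]
Sum over $t$, and let $\bar u$ be the average of the iterates with weights proportional to $t$. It lies in the ball, and by convexity
\[
\tfrac12\E\|\bar u-u^*\|_A^2=\E\bigl[\Phi(\bar u)-\Phi(u^*)\bigr]\le\frac{2}{B(B+1)}\,\E\sum_t\|\zeta_t\|^2\le C\kappa^2 .
\]

\textbf{Step 2: Part (a).}
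Run the solver with $b=y$ to obtain $u$, and set $\hat\alpha=u/\lambda$. This gives the first bound. Run it afresh with $b=u$ to obtain $v$. As $\|A^{-1}(u-r)\|_A\le\|u-r\|_A$, we also have $\E\|v-r'\|_A^2\le C\kappa^2$.

Define $\Psi=\|u\|^2+2v^\top(y-Au)$. Using $y=Ar$ and $r=Ar'$,
\[
\Psi-\mathcal L=\|u-r\|^2-2(v-r')^\top A(u-r).
\]
So $\E|\Psi-\mathcal L|\le C\kappa^2$. Given $u$ and $v$, the quantity $\Psi$ is a known constant plus $F_g(K)$, with $g_{ij}=-\frac2\lambda(u_iv_j+u_jv_i)$ and $G\le2N^2/\lambda$. Estimate it by Corollary~\ref{cor:plan}, with the plan $s\propto|g|$ of total $B$, $P=\sqrt{NB}$ and $\eps=1$. The variance is at most $7G^2/B\le28\kappa^2$. Adding the budgets of the three stages proves (a).

\textbf{Step 3: Part (b).}
Use the prior of Lemma~\ref{lem:hidden} with family (F1), the one-part partition, $\varsigma=y$ and $k=\lceil192P/N\rceil\le N-1$. The kernel has one all-ones block for each type. Suppose type $a$ has $n_a$ points with label sum $S_a$. On that block $r=y-S_a\mathbf 1/(\lambda+n_a)$. Summing squares, and using $\sum_aS_a^2=y^\top Ky$, gives
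\[
\mathcal L=N-\frac{2N}\lambda+F_g(K)+\mathcal R,\qquad g_{ij}=-\frac4\lambda y_iy_j,\qquad\mathcal R=\sum_a\frac{S_a^2}\lambda\,\chi\Bigl(\frac{n_a}\lambda\Bigr),
\]
where $\chi(t)=2-(1+t)^{-1}-(1+t)^{-2}$. Note that $\chi(0)=0$ and $0\le\chi'\le3$ on $[0,\infty)$.

Let $m_i$ be the number of points with color $\ell_i$. Flipping $x_i$ changes two terms of $\mathcal R$. In each, $S_a$ and $n_a$ move by one and stay at most $m_i$ in modulus, so the term changes by at most $9m_i^2/\lambda^2$. The variable $m_i-1$ is $\mathrm{Binomial}(N-1,1/k)$, and $k\le N$, so $\E m_i^4\le C(N/k)^4$. The Efron--Stein inequality, applied given $\mathcal G$, yields
\[
\E\bigl|\mathcal R-\E[\mathcal R\mid\mathcal G]\bigr|\le\Bigl(C\lambda^{-4}\sum_i\E m_i^4\Bigr)^{1/2}\le C\sqrt N\Bigl(\frac N{k\lambda}\Bigr)^2 .
\]
Apply Lemma~\ref{lem:hidden}, with $n=N$, $D=N-1$ and $w=4/\lambda$, to the $\mathcal G$-measurable variable $\hat F=\hat{\mathcal L}-N+2N/\lambda-\E[\mathcal R\mid\mathcal G]$. By the triangle inequality,
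\[
\E|\hat{\mathcal L}-\mathcal L|\ge c\sqrt N\,\frac N{k\lambda}-C\sqrt N\Bigl(\frac N{k\lambda}\Bigr)^2 .
\]
If $P$ is at least a large enough multiple of $N^2/\lambda$, the second term is at most half the first. In that case $P\ge N$, so $k\le193P/N$. This proves (b).

\textbf{Step 4: The matching range.}
Let $N^4/\lambda^2\le B\le N^3$. Then $\kappa\le1$, so (a) gives error $O(\kappa)$. For a small fixed $c_0>0$, the budget $P=c_0\sqrt{NB}$ lies between $c_0N^{5/2}/\lambda$ and $c_0N^2$. So (b) applies for large $N$ and gives error at least $c\kappa/c_0$. This exceeds any prescribed multiple of $\kappa$ once $c_0$ is small enough. \qed

\end{document}
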